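# The Exact Price of Step Weights in Graph Clustering with Non-Uniform Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lim and Xu (2014) showed that knowing the error probability of each pairwise observation makes graph clustering much easier. We determine how much of this gain survives when each error probability is known only through one of $L$ grades, or when the objective uses only $L$ weights. We work with $o(\log n)$ clusters of equal size and an arbitrary distribution of uncertainties.

If $L\ge2$ grades are tuned to the distribution, the signal needed for exact recovery grows in the worst case by the factor $(1+o(1))\,x/\tanh x$, where $x=\log n/(4(L-1))$. If the grades are fixed in advance and shared by all pairs, the factor is $(1+o(1))\cosh^2x$, where $x=(1+o(1))\log n/(4L)$. Both laws hold for the weighted convex program and for the best possible algorithm. We also find the asymptotically exact worst-case loss from quantizing a weak binary experiment, in Hellinger distance and in mutual information with a uniform input. Earlier bounds gave this loss up to constant factors.

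## 1. Introduction

In many clustering tasks, some pairwise observations are more reliable than others. Chen et al. (2014) model this by giving each pair its own error probability, which their algorithm uses as a weight in a convex program. Knowing these probabilities can reduce the number of observations required from about $n^{3/2}$ to about $n$. They call this the power of knowledge.

In practice reliability is reported coarsely. An annotator may answer "sure", "likely" or "guessing", and a system may store a few bits per pair. The experiments of Chen et al. include such *step weights*, which perform worse than likelihood weights. This raises the question of how large the gap can be, and how the steps should be placed.

**Our contributions:**

We answer both questions for $o(\log n)$ equal clusters. With full knowledge, exact recovery has a sharp threshold in a signal-to-noise ratio. The *price* of $L$ grades is the factor by which this ratio must exceed the threshold to guarantee recovery for every uncertainty distribution. Up to factors $1+o(1)$, the prices are as follows.

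| Number of grades | Fixed in advance | Tuned to the distribution |
|---|---|---|
| $L=1$ | $n^{1/2+o(1)}$ | $n^{1/2+o(1)}$ |
| constant $L\ge2$ | $n^{1/(2L)+o(1)}$ | $\log n/(4(L-1))$ |
| $L\sim\log n/(4x)$, $x$ fixed | $\cosh^2x$ | $x/\tanh x$ |

One well-chosen bit per pair thus lowers the price from about $\sqrt n$ to $\frac14\log n$. The price is bounded exactly when $L=\Omega(\log n)$, and tends to one exactly when $L/\log n\to\infty$.

The upper bounds are attained by convex programs with geometrically spaced weights. The lower bounds apply to the unrelaxed weighted objective and to every algorithm that sees only the graph and the grades. Randomly shifting the grade boundaries of each pair attains the tuned price without knowledge of the distribution.

### 1.1. Related Work

**Weighted convex clustering:** Chen et al. (2014), and Lim et al. (2017) for general labels, give order-wise sufficient conditions for arbitrary weights and study the near-optimality of likelihood weights. We optimize over weights with few values and prove matching necessary conditions.

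**Sharp recovery thresholds:** Hellinger-type thresholds for labeled block models are due to Jog & Loh (2015) and Yun & Proutière (2016). Semidefinite programs attain sharp thresholds in the censored model (Hajek et al., 2016a) and in the block model with $o(\log n)$ clusters (Agarwal et al., 2015). Their behavior changes at order $\log n$ clusters (Hajek et al., 2016b; Guo et al., 2026). Our Theorem 1 is a result of this known type. We prove it because we need uniformity over distributions spread across many scales. Its certificate uses rank-one blocks, as in Perry & Wein (2017).

**Quantization of weak experiments:** The closest work is by Bhatt et al. (2021) on mutual information and Pensia et al. (2024) on squared Hellinger distance. If a binary experiment carries information $h$, they show that $M$ output symbols retain a fraction of order $\min\{1,M/\log(1/h)\}$ in the worst case. The order of our tuned price can be anticipated from these results, and geometric thresholds and heavy-tailed examples already appear there. Their constants do not match. We obtain the sharp constant and the whole transition curve, which to our knowledge are new.

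Our averaging over shifts resembles Schneider's (1971) averaging over rotations for polygons inscribed in convex curves. The example for fixed grades uses the equality case of the Kantorovich inequality.

## 2. Problem Setup and Algorithms

### 2.1. Model

There are $n$ nodes in $r$ clusters $C_1,\dots,C_r$ of size $K=n/r$, where $2\le r=o(\log n)$. The cluster matrix $Y^*$ has $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, and $Y^*_{ij}=0$ otherwise.

Independently for each unordered pair, an error probability $P_{ij}\in[0,1/2]$ is drawn, and the observation $A_{ij}\in\{0,1\}$ differs from $Y^*_{ij}$ with that probability. Let $\xi_{ij}=1$ if the observation is correct and $\xi_{ij}=-1$ otherwise. The conditional mean of $\xi_{ij}$ is the *bias* $\theta_{ij}=1-2P_{ij}$, whose distribution we denote by $Q$. Both $Q$ and $L$ may depend on $n$. Logarithms are natural, and w.h.p. means with probability tending to one.

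Define
$$\varphi(\theta)=1-\sqrt{1-\theta^2},\qquad H(Q)=\mathbb E\varphi(\theta),\qquad s(Q)=\frac{K\,H(Q)}{\log n}.$$
Here $H(Q)$ is the squared Hellinger distance between within-cluster and cross-cluster observations. Since $\theta^2/2\le\varphi(\theta)\le\theta^2$, it has the order of the quantity $\mathbb E(1/2-P)^2$ used by Chen et al.

An *$L$-grading* is a measurable map $T:[0,1]\to\{1,\dots,L\}$. Given its grade, an observation has bias $\bar\theta=\mathbb E[\theta\mid T(\theta)]$. We write
$$H_T(Q)=\mathbb E\varphi(\bar\theta),\qquad H_L(Q)=\sup_{L\text{-gradings }T}H_T(Q).$$
The identity map, which represents full knowledge, also counts as a grading.

### 2.2. The Algorithms

Given symmetric weights $B_{ij}\ge0$, let $W_{ij}=B_{ij}(2A_{ij}-1)$ and $W_{ii}=0$. **Program 1** is that of Chen et al.:
$$\max_Y\ \langle W,Y\rangle\quad\text{s.t.}\quad \|Y\|_*\le n,\quad 0\le Y_{ij}\le1 .$$
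**Program 2** also uses the cluster size, by adding the constraints $Y\mathbf 1=Y^\top\mathbf 1=K\mathbf 1$. A program *succeeds* if $Y^*$ is its unique solution w.h.p. Success carries over to the smaller feasible set with $Y\succeq0$ and $\operatorname{trace}Y\le n$.

We pair Program $\kappa\in\{1,2\}$ with a strong notion of failure. Consider gradings $T_{ij}$, one for each pair.

- They **1-fail** if, whenever each $B_{ij}$ is a function of the grade of its pair, w.h.p. the cluster matrix of some other partition has objective value at least that of $Y^*$.
- They **2-fail** if, for uniformly random $Y^*$, every estimator based on $A$ and the grades is correct with probability $o(1)$.

The *gain* of weight $b$ at bias $\theta$ is
$$g(\theta,b)=1-\mathbb E[e^{-b\xi}\mid\theta]=1-\cosh b+\theta\sinh b .$$
Write $y=\operatorname{artanh}\theta$, which is half the likelihood weight. Then $g=1-\cosh(y-b)/\cosh y$, so $\sup_bg(\theta,b)=\varphi(\theta)$. Since $(\cosh u-1)/u^2$ increases in $|u|$,
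$$g(\theta,b)\ge\big(1-(1-b/y)^2\big)\varphi(\theta)\qquad\text{for }0\le b\le2y,\ 0<y<\infty. \tag{1}$$
Large biases can be truncated. For $0<\delta<1$, put $y_+=\log(2/\delta)$. If $y\ge y_+$ and $b\ge0$, then
$$g(\theta,b)\ge g(\tanh y_+,b),\qquad \varphi(\tanh y_+)\ge(1-\delta)\varphi(\theta). \tag{2}$$

A finite set of weight levels defines *step weights*: each $\theta$ receives a level of largest gain. Because $g$ is affine in $\theta$, this is a nondecreasing step function.

## 3. Theoretical Guarantees

Throughout, $\varepsilon\in(0,1)$ is fixed, $\kappa\in\{1,2\}$, and $\Psi(x)=\tanh(x)/x$. Proofs are in the appendices.

### 3.1. A Threshold for Any Grading

**Theorem 1.**

*(a) Suppose the pairs $(\theta_{ij},B_{ij})$ are i.i.d., the weights are independent of the errors given the biases, and $0\le B_{ij}\le\beta$ for a constant $\beta$. Program $\kappa$ succeeds if*
$$\kappa K\,\mathbb Eg(\theta,B)\ge(1+\varepsilon)\log n .$$

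*(b) Gradings $T_{ij}$ $\kappa$-fail if $\kappa K H_{T_{ij}}(Q)\le(1-\varepsilon)\log n$ for every pair.*

By (2), the weights $\min\{\operatorname{artanh}\bar\theta,y_+\}$ have expected gain at least $(1-\delta)H_T(Q)$. A grading $T$ therefore has the sharp threshold $\kappa KH_T(Q)=\log n$. With full knowledge, the threshold is $\kappa s(Q)=1$ for every $Q$.

### 3.2. Optimal Step Weights

We next find how much information $L$ grades can be forced to lose.

**Theorem 2.** *Let $\ell=\log(1/h)$. As $h\to0$, uniformly in $L\ge2$,*
$$\inf_{Q:\,H(Q)\ge h}\frac{H_L(Q)}{H(Q)}=\Big(1+O\Big(\frac{\log\ell}{\ell}\Big)\Big)\,\Psi\Big(\frac{\ell}{4(L-1)}\Big).$$
*A single distribution $Q_h$ with $H(Q_h)=h$ attains the right-hand side for all $L\ge2$.*

This leads to our main result.

**Theorem 3.** *Let $L\ge2$ and $x=\log n/(4(L-1))$.*

*(a) If $\kappa s(Q)\ge(1+\varepsilon)\,x/\tanh x$, then Program $\kappa$ succeeds with some step weights that have at most $L$ levels. It also succeeds when each pair independently draws its own set of $L$ levels from a distribution that depends only on $n,L,\varepsilon$.*

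*(b) For large $n$ there is a $Q$ with $\kappa s(Q)=(1-\varepsilon)\,x/\tanh x$ for which every family of $L$-gradings $\kappa$-fails.*

*(c) Take $\kappa=1$ and the distribution in (b). Let $B$ be any function of the whole matrix $P$ whose off-diagonal entries take at most $L$ values. Then w.h.p. $Y^*$ is not the unique maximizer of $\langle W,Y\rangle$ among cluster matrices of arbitrary partitions.*

Part (c) shows that neither a tighter relaxation of this objective nor a global rule for assigning the $L$ weights can lower the price.

### 3.3. Grades Fixed in Advance

A confidence scale is often chosen before $Q$ is known and then used for all pairs. Such a scale obeys a different law.

**Theorem 4.** *Let $L\ge1$ and $x=\log n/(4L)$.*

*(a) There are step weights with at most $L$ levels, depending only on $n,L,\varepsilon$, with which Program $\kappa$ succeeds whenever*
$$\kappa s(Q)\ge(1+\varepsilon)\cosh^2\big((1+\varepsilon)x\big).$$

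*(b) For large $n$ and every $L$-grading $T$, there is a $Q$ with at most three atoms and*
$$\kappa s(Q)\ge(1-\varepsilon)\cosh^2\big((1-\varepsilon)x\big)$$
*for which $T$, used on all pairs, $\kappa$-fails.*

The algorithm in (b) may know $Q$. Only the grading is fixed beforehand.

### 3.4. Consequences

#### 3.4.1. Equal-Width Steps

The experiments of Chen et al. use intervals of equal width, a choice that is poor in the worst case. Split $[0,1]$ into $L\le\sqrt{K/\log n}$ equal intervals. Let $Q$ put mass $L\sqrt{\log n/K}$ at $1/(2L)$ and the rest at zero. Both atoms receive the same grade, so $H_T(Q)\le\log n/(4K)$, and every estimator fails by Theorem 1. Yet $s(Q)\ge\sqrt{K/\log n}/(8L)$.

A bounded price therefore needs $\Omega(\sqrt{K/\log n})$ equal steps, whereas $O(\log n)$ geometric steps suffice.

#### 3.4.2. Many Clusters

The same weights give an order-wise guarantee without our restrictions on the clusters.

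**Corollary 1.** *Allow any number of clusters, each of size at least $K$, and let $L\ge2$. There is a universal constant $C$ such that Program 1 succeeds with some $L$-level step weights if*
$$\Psi\Big(\frac{\log n}{4(L-1)}\Big)\,\mathbb E\Big(\frac12-P\Big)^2\ge C\,\frac{n\log n}{K^2}.$$

Thus $O(\log n)$ levels preserve the guarantee of Chen et al. for likelihood weights, up to a constant.

## 4. General Pairwise Labels

In the model of Lim et al. (2017), a pair carries a label with law $\nu_+$ within clusters and $\nu_-$ across clusters. Let $D(\nu_+,\nu_-)$ denote either the squared Hellinger distance $1-\int\sqrt{d\nu_+d\nu_-}$, or the mutual information between a uniform sign and a label drawn from the corresponding law. Let $D_M$ be the supremum of this quantity over maps of the label to $M$ symbols.

**Theorem 5.** *Let $\ell=\log(1/h)$. For both choices of $D$, as $h\to0$ and uniformly in $M\ge2$,*
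$$\inf_{D(\nu_+,\nu_-)\ge h}\frac{D_M(\nu_+,\nu_-)}{D(\nu_+,\nu_-)}=\Big(1+O\Big(\frac{\log\ell}\ell\Big)\Big)\Psi\Big(\frac{\ell}{2(M-1)}\Big).$$

For weak experiments, this closes the constant-factor gaps in the Hellinger bound of Pensia et al. (2024) and in the uniform binary case of Bhatt et al. (2021). In particular, one output bit retains a worst-case fraction $(2+o(1))/\ell$.

## 5. Conclusion

For $o(\log n)$ equal clusters, we found the worst-case price of replacing error probabilities by $L$ grades. With constantly many grades, tuning or randomly shifting the boundaries turns a polynomial price into a logarithmic one. Order $\log n$ grades are necessary and sufficient for a constant price.

With more clusters, spectral fluctuations also affect the convex programs. Corollary 1 gives a sufficient condition there, and we leave the exact price open.

## Appendix A. Proof of Theorem 1

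For a symmetric matrix $W$, write $d_{il}=K^{-1}\sum_{j\in C_l}W_{ij}$.

**Lemma 1.** *Let $\mu>0$, $0<\gamma\le1$ and $E=W-\mu(2Y^*-\mathbf 1\mathbf 1^\top)$. Suppose $\|E\|\le\gamma^2K\mu/4$. Suppose also that every $i\in C_k$ has $d_{ik}\ge\gamma\mu$ and $d_{il}\le-\gamma\mu$ for $l\ne k$. Then $Y^*$ is the unique maximizer of $\langle W,Y\rangle$ over the feasible set of Program 1.*

*Proof.* Put $\eta=\gamma^2/4$, and let $\Pi=Y^*/K$, an orthogonal projection. The average $\bar d_{kl}$ of $W$ over $C_k\times C_l$ is within $\eta\mu$ of $\mu$ if $k=l$, and of $-\mu$ otherwise. Define
$$N_{ij}=d_{il}d_{jk}/\bar d_{kl}\qquad(i\in C_k,\ j\in C_l).$$
The symmetric matrix $N$ has the same row averages as $W$ in every block. Hence $Z=W-N$ satisfies $Z\Pi=\Pi Z=0$.

Take a unit vector $v$ with $\Pi v=0$, and let $v_k$ be its restriction to $C_k$. Set
$$c_{kl}=\sum_{i\in C_k}v_id_{il}=v_k^\top E\mathbf 1_{C_l}/K.$$
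Bessel's inequality gives $\sum_{k,l}c_{kl}^2\le\|E\|^2/K$. Since $v^\top Zv=v^\top Ev-\sum_{k,l}c_{kl}c_{lk}/\bar d_{kl}$, we obtain
$$\|Z\|\le\|E\|+\frac{\|E\|^2}{(1-\eta)K\mu}\le\lambda:=\frac{\eta K\mu}{1-\eta}.$$
Thus $\|\lambda\Pi+Z\|\le\lambda$, and every feasible $Y$ satisfies $\langle\lambda\Pi+Z,Y\rangle\le\lambda n=\langle\lambda\Pi+Z,Y^*\rangle$. It follows that
$$\langle W,Y-Y^*\rangle\le\langle N-\lambda\Pi,\,Y-Y^*\rangle .$$
Across clusters, $N-\lambda\Pi$ is negative. Within clusters it is at least $\gamma^2\mu/(1+\eta)-\eta\mu/(1-\eta)>0$. The right-hand side is therefore negative unless $Y=Y^*$. ∎

**Proof of (a).** Constants may depend on $\beta$ and $\varepsilon$. Let $X=B\xi$, $\mu=\mathbb EX$, $\sigma^2=\mathbb EX^2$ and $G=1-\mathbb Ee^{-X}=\mathbb Eg(\theta,B)$. The inequality $e^{-X}\ge1-X+e^{-\beta}X^2/2$ gives
$$\mu\ge G+e^{-\beta}\sigma^2/2. \tag{3}$$
So $K\mu\ge\frac12\log n$ and $\sigma^2=O(\mu)$.

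We use the following bound (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). A symmetric matrix with independent centered entries, bounded by $b$ and of variance at most $\sigma^2$, has norm $O(\sigma\sqrt n+b\sqrt{\log n})$ w.h.p. Since $E=W-\mathbb EW-\mu I$ and $r=o(\log n)$, w.h.p.
$$\|E\|=O\big(\sqrt{rK\mu}+\sqrt{\log n}+\mu\big)=o(K\mu).$$

Let $S_m$ be a sum of $m$ independent copies of $X$. There is a constant $\gamma\in(0,1/8]$ such that
$$\mathbb P(S_m\le4\gamma K\mu)\le n^{-(1+\varepsilon/2)m/(\kappa K)}\qquad\text{for }m\in\{K-1,K,2K-1\}. \tag{4}$$
Indeed, if $K\mu\ge C\log n$ for a large constant $C$, Bernstein's inequality bounds the probability by $n^{-3}$. Otherwise, use the Chernoff bound $\exp(4\gamma K\mu-mG)$ and take $4\gamma C\le\varepsilon/6$.

Call $i\in C_k$ *regular* if $d_{ik}\ge4\gamma\mu$ and $d_{il}\le-4\gamma\mu$ for all $l\ne k$. If $\kappa=1$, then (4) and a union bound show that all nodes are regular w.h.p., and Lemma 1 applies.

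Now let $\kappa=2$. The following hold w.h.p.

- At most $\sqrt n$ nodes are irregular, by (4) and Markov's inequality.
- Every $i\in C_k$ has $d_{ik}-d_{il}\ge4\gamma\mu$ for all $l\neq k$, by (4) with $m=2K-1$.
- Every $|d_{il}|$ is $O(\mu)$, by Bernstein's inequality.

Set $z_i=0$ for regular nodes and $z_i=d_{ik}-2\gamma\mu$ for irregular $i\in C_k$. Let $W'=W-z\mathbf 1^\top-\mathbf 1z^\top$. The cluster averages of $z$ are $o(\mu)$, so $W'$ meets the row conditions of Lemma 1. Also $\|W'-W\|=O(\mu n^{3/4})=o(K\mu)$. Lemma 1 thus applies to $W'$. On the feasible set of Program 2, the objectives of $W$ and $W'$ differ by a constant. ∎

**Lemma 2.** *Attach independent random variables to the pairs of nodes. Suppose each event $F_i$ depends only on the pairs containing $i$. Then the number $N$ of these events that occur satisfies $\mathbb P(N\le\mathbb EN/2)\le8/\mathbb EN$.*

*Proof.* Expand each indicator in the orthogonal Hoeffding decomposition. A nonempty set of pairs appears in at most two expansions. Hence $\operatorname{Var}N\le2\sum_i\operatorname{Var}\mathbf 1_{F_i}\le2\mathbb EN$. Apply Chebyshev's inequality. ∎

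**Proof of (b).** Put $h=(1-\varepsilon)\log n/(\kappa K)$. For a pair $e$, let $y_e=\operatorname{artanh}\bar\theta_e$ and $H_e=H_{T_e}(Q)\le h$.

Define a product law $\mathbb P'$ by reweighting the law of each grade by $\operatorname{sech}(y_e)/(1-H_e)$ and making $\xi_e$ an independent uniform sign. Under $\mathbb P'$ every $y_e$ is finite. Where $y_e$ is finite, the likelihood ratio of the original law to the new one is $(1-H_e)e^{\xi_ey_e}$. Also $\mathbb E'y_e^2\le2h/(1-h)$, because $y^2\le2(\cosh y-1)$.

Let $F$ be an event that depends on $m\le\kappa K$ pairs and has $\mathbb P'(F)\ge1/2$. Put $v=2mh/(1-h)=O(\log n)$. By Chebyshev's inequality, the sum of $\xi_ey_e$ over these pairs is below $-2\sqrt v$ with $\mathbb P'$-probability at most $1/4$. Therefore
$$\mathbb P(F)\ge\tfrac14(1-h)^me^{-2\sqrt v}\ge n^{-1+\varepsilon-o(1)}. \tag{5}$$

For $\kappa=1$, let $F_i$ be the event that $\sum_jB_{ij}\xi_{ij}\le0$, where $j$ ranges over the other nodes of the cluster of $i$. By symmetry, $\mathbb P'(F_i)\ge1/2$. By (5) and Lemma 2, some $F_i$ occurs w.h.p. Making that node a singleton does not decrease the objective.

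For $\kappa=2$ and $i\in C_1\cup C_2$, let $S_i=\sum_jy_{ij}\xi_{ij}$, summed over the other nodes of $C_1\cup C_2$. Let $F_i$ be the event that all terms are finite and $S_i\le0$. By (5) and Lemma 2, w.h.p. each of $C_1,C_2$ contains at least $n^{\varepsilon/2}$ nodes for which $F_i$ occurs. Swapping two such nodes $i\in C_1$ and $j\in C_2$ multiplies the likelihood by
$$\exp(-2S_i-2S_j+4y_{ij}\xi_{ij}),$$
which is at least $e^{-4}$ when $y_{ij}\le1$.

Since $\mathbb P(y_e>1)\le3h$, w.h.p. each node has at most $\log^2n$ partners in $C_1\cup C_2$ with $y_e>1$. So w.h.p. at least $n^{\varepsilon/2}$ partitions have likelihood at least $e^{-4}$ times that of $Y^*$. The posterior probability of $Y^*$ is then at most $e^4n^{-\varepsilon/2}$. Hence every estimator is correct with probability $o(1)$. ∎

## Appendix B. Proof of Theorem 2

We use that $\Psi$ decreases and $x\Psi(x)$ increases. A small relative change in $x$ therefore causes at most a comparable relative change in $\Psi(x)$.

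Fix $0<\delta\le1/8$ and $0<h\le1$. Put
$$y_-=\sqrt{\delta h},\qquad R=\log\frac{2y_+}{\delta y_-},\qquad w=\frac R{L-1}.$$
For $U$ uniform on $[0,1)$, consider the $L$ levels
$$\mathcal B_U=\{0\}\cup\{\delta y_-e^{(k+U)w}:0\le k\le L-2\}.$$
All of them are at most $2y_+$.

**Lemma 3.** *If $H(Q)\ge h$ and $U$ is independent of $\theta\sim Q$, then*
$$\mathbb E\max_{b\in\mathcal B_U}g(\theta,b)\ge(1-4\delta)\Psi(w/2)H(Q).$$

*Proof.* The nonzero levels have logarithmic spacing $w$ and mean density $db/(wb)$ on $[\delta y_-,2y_+)$. Let $t=\tanh(w/2)$ and fix $y\in[y_-,y_+]$. The window $[(1-t)y,(1+t)y)$ has logarithmic length $w$, so it contains at most one level. Use that level if it exists, and level zero otherwise. By (1), with $z=b/y$, the expected gain is at least
$$\frac{\varphi(\theta)}w\int_{\max\{1-t,\delta\}}^{1+t}(2z-z^2)\frac{dz}z\ \ge\ (1-2\delta)\frac{2t}{w}\,\varphi(\theta).$$
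For the inequality, note that the integral over $[1-t,1+t]$ equals $2t$. A part is omitted only when $t>1-\delta$, and that part is at most $2\delta\le4\delta t$.

Now $2t/w=\Psi(w/2)$. By (2), the bound extends to $y>y_+$ with a further factor $1-\delta$. Values $y<y_-$ have $\varphi(\theta)\le y^2/2\le\delta h$, so they carry at most a fraction $\delta$ of $H(Q)$. Their best gain is nonnegative. ∎

For $0<\delta\le1/2$, $0<\tau\le1$ and $0<a<\delta\tau^2$, let $Q_{a,\delta,\tau}$ be the law of
$$\theta=\min\{\tau,\sqrt{a/U}\}\,\mathbf 1\{U\le\delta\}. \tag{6}$$
With $S=\log(\delta\tau^2/a)$, its second moment is $a(1+S)$.

**Lemma 4.** *Let $\theta\ge0$ be stochastically dominated by $Q_{a,\delta,\tau}$. For any random variable $T$ with at most $L$ values, where $L\ge2$,*
$$\mathbb E\big(\mathbb E[\theta\mid T]\big)^2\le4a(L-1)\tanh\frac{S+2\log(1/\delta)}{4(L-1)}+16a\delta .$$

*Proof.* Let $m_c=\mathbb E[\theta\mid T=c]\ge0$. The left-hand side equals
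$$\mathbb E[2\theta m_T-m_T^2]\le\mathbb E\max_c\,(2\theta m_c-m_c^2).$$
The maximum is nondecreasing in $\theta$, so we may assume that $\theta$ is given by (6). The maximizing index divides $[0,\tau]$ into at most $L$ intervals. An interval $I$ of positive probability contributes at most $(\mathbb E[\theta\mathbf 1_I])^2/\mathbb P(I)$.

The interval containing zero has probability at least $1/2$, and $\mathbb E\theta\le2\sqrt{a\delta}$. It contributes at most $8a\delta$.

Every other interval corresponds to a range $U\in(u,v)$ and contributes at most
$$\frac{4a(\sqrt v-\sqrt u)^2}{v-u}=4a\tanh\frac{\log(v/u)}4 .$$
At most one of these ranges has $u=0$. It contributes at most $4a\le4a\tanh\big(\tfrac12\log(1/\delta)\big)+8a\delta$. The remaining ranges are disjoint subsets of $[a/\tau^2,\delta]$, so their logarithmic lengths sum to at most $S$. Concavity of $\tanh$ on $[0,\infty)$ finishes the proof. ∎

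**Proof of Theorem 2.** Take $\delta=1/\ell$ in Lemma 3, so that $R=\ell/2+O(\log\ell)$. Some shift attains at least the average gain. Its step weights define an $L$-grading $T$. Since $g$ is affine in $\theta$ and $g\le\varphi$, their expected gain is at most $H_T(Q)$. This proves the lower bound on the infimum.

For the upper bound, take $\delta=\tau=1/\ell$. By continuity, choose $a$ so that $Q_h=Q_{a,\delta,\tau}$ has $H(Q_h)=h$. On $[0,\tau]$ we have $\varphi(\theta)=(1+O(\tau^2))\theta^2/2$. Hence $a(1+S)=2h(1+O(\ell^{-2}))$, which gives $S=\ell+O(\log\ell)$.

The bound in Lemma 4 is then
$$\big(1+O(\log\ell/\ell)\big)\,2h\,\Psi\Big(\frac\ell{4(L-1)}\Big). \tag{7}$$
The term $16a\delta$ is absorbed because $4(L-1)\tanh\frac{\ell}{4(L-1)}\ge4\tanh\frac\ell4\ge1$. Applying the expansion of $\varphi$ to $\bar\theta\in[0,\tau]$ completes the proof. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

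**Part (a).** The hypothesis implies $H(Q)\ge1/n$. Apply Lemma 3 with $h=1/n$ and a small constant $\delta=\delta(\varepsilon)$. Then $w/2=(1+o(1))x$, and the expected gain $G$ satisfies $\kappa KG\ge(1+\varepsilon/2)\log n$. The levels are bounded by a constant. Theorem 1(a) applies both to a common shift with at least the average gain and to independent shifts for the pairs. ∎

**Part (b).** Take $Q_h$ with
$$h=\frac{(1-\varepsilon)\log n}{\kappa K\Psi(x)}.$$
Since $1\le1/\Psi(x)=O(\log n)$, we have $\ell=(1+o(1))\log n$. Theorem 2 gives $\kappa KH_L(Q_h)\le(1-\varepsilon+o(1))\log n$. Apply Theorem 1(b). ∎

**Part (c).** Represent each $\theta_{ij}$ by (6) with independent uniform variables $U_{ij}$. For a node $i$, let $j$ range over the other $K-1$ nodes of its cluster.

*The empirical biases.* Put $u_0=a/\tau^2$ and $\eta=\ell^{-1/4}$. Then $Ku_0=\Omega(\ell\log n)$. Apply the multiplicative Chernoff bound at the points $u_0(1+\eta)^k$, up to the first one exceeding $\delta$. It shows that w.h.p., for every $i$ and every $u\in[u_0,\delta]$, the fraction of $j$ with $U_{ij}\le u$ is at most $(1+\eta)^2u$.

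The empirical law of $(\theta_{ij})_j$ is then stochastically dominated by $Q_{(1+\eta)^2a,\,(1+\eta)^2\delta,\,\tau}$. Condition on such a matrix $P$, which also fixes $B$.

Fix $i$ and drop it from the notation. Let $\Delta_j$ be the average of $\theta_k$ over those $k$ with $B_k=B_j$. Lemma 4, applied to a uniformly random $j$, and the estimate (7) give
$$V:=\sum_j\Delta_j^2\le(2-2\varepsilon+o(1))\log n .$$

*A change of measure.* Under a new law $\mathbb P'$, let the $\xi_j$ be independent with means $\theta_j-\Delta_j\in[-\tau,\tau]$. Then $Z=\sum_jB_j\xi_j$ has mean zero.

A sign with mean $m$ has kurtosis $(1+3m^2)/(1-m^2)$, which is at most 3 for $|m|\le1/2$. So $\mathbb E'Z^4\le3(\mathbb E'Z^2)^2$, and Hölder's inequality gives $\mathbb E'|Z|\ge(\mathbb E'Z^2/3)^{1/2}$. The negative part of $Z$ has mean $\mathbb E'|Z|/2$. Cauchy–Schwarz now gives $\mathbb P'(Z\le0)\ge1/12$, which also holds if $Z\equiv0$.

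On $[-\tau,\tau]$, the derivative of $\operatorname{artanh}$ is at most $1/(1-\tau^2)$. Hence, under $\mathbb P'$, the variable $\log(d\mathbb P'/d\mathbb P)$ has mean at most $V/(2(1-\tau^2))$ and variance at most $2V$. It exceeds its mean by more than $7\sqrt V$ with probability below $1/24$. Therefore
$$\mathbb P(Z\le0)\ge\frac1{24}\exp\Big(-\frac V{2(1-\tau^2)}-7\sqrt V\Big)\ge n^{-1+\varepsilon-o(1)} .$$
By Lemma 2, applied conditionally on $P$, some node has $Z\le0$ w.h.p. Making it a singleton does not decrease the objective. ∎

**Proof of Corollary 1.** Theorem 1 of Chen et al. (2014) states that weights $B_{ij}=f(P_{ij})\in[0,\beta]$ succeed if
$$\mu/2\ge c_0\big(\beta\log n+\sigma\sqrt{n\log n}\big)/K,$$
where $\mu=\mathbb E[\theta B]$, $\sigma^2=\mathbb EB^2$ and $c_0$ is universal. Lemma 3 with $h=1/n$ and $\delta=1/8$ supplies step weights bounded by a universal constant, with expected gain $G\ge c\,\Psi\big(\frac{\log n}{4(L-1)}\big)H(Q)$. By (3), $\mu\ge G$ and $\sigma^2=O(\mu)$. The displayed condition follows for large $C$. ∎

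## Appendix D. Proof of Theorem 4

**Part (a).** Fix a small constant $\delta$. Put
$$x_1=\frac{\log(4y_+\sqrt n)}{2L},\qquad \rho=\operatorname{sech}^2x_1,\qquad b_0=n^{-1/2},\qquad a_k=\frac{b_0}\rho\,e^{2kx_1}.$$
Then $a_{L-1}\ge b_0e^{2Lx_1}/4=y_+$. Use the level $b_0$, together with the levels $b_k=(1+\tanh x_1)a_{k-1}$ for those $1\le k\le L-1$ with $a_{k-1}\le y_+$. All levels are at most $2y_+$.

If $y\in[a_{k-1},a_k]$, then $|1-b_k/y|\le\tanh x_1$, and (1) gives $g(\theta,b_k)\ge\rho\varphi(\theta)$. If $y\le a_0$, then $\varphi(\theta)\le\theta^2\le a_0\theta$, so
$$g(\theta,b_0)\ge b_0\theta-b_0^2\ge\rho\varphi(\theta)-1/n .$$
By (2), the expected gain is at least $(1-\delta)\rho H(Q)-1/n$. Since $x_1\le(1+\varepsilon)x$ for large $n$, Theorem 1(a) applies. ∎

**Part (b).** Put $x_2=(1-\varepsilon)x$, $\rho=\operatorname{sech}^2x_2$ and $h=(1-\varepsilon)\log n/(\kappa K)$. Consider the $L+1$ biases
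$$\theta_0=0,\qquad \theta_k=\sqrt{2h}\,\rho^{-1}e^{2(k-1)x_2}\quad(1\le k\le L).$$
The largest is at most $\sqrt{2h}\,e^{2Lx_2}=n^{-\varepsilon/2+o(1)}$. Two of them share a grade. In each of the two cases below, we construct $Q$ with $\mathbb E\theta^2=2h/\rho$ and $\mathbb E\bar\theta^2\le2h$.

Suppose first that $0$ and $\theta_k$ share a grade. Put mass $m=2h/(\rho\theta_k^2)\le\rho$ at $\theta_k$ and the rest at zero. Then $\mathbb E\bar\theta^2=m\,\mathbb E\theta^2\le2h$.

Otherwise, $\theta_j$ and $\theta_k$ share a grade for some $1\le j<k$, and zero has a different grade. Divide mass $2h/(\rho\theta_j\theta_k)\le1$ between $\theta_j$ and $\theta_k$ in the ratio $\theta_k:\theta_j$, and put the rest at zero. Then
$$\frac{\mathbb E\bar\theta^2}{\mathbb E\theta^2}=\frac{4\theta_j\theta_k}{(\theta_j+\theta_k)^2}=\operatorname{sech}^2\big((k-j)x_2\big)\le\rho .$$

In both cases $H(Q)\ge h/\rho$ and $H_T(Q)\le(1+o(1))h$. Apply Theorem 1(b). ∎

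## Appendix E. Proof of Theorem 5

Draw a label from $(\nu_++\nu_-)/2$, and let $\theta=(d\nu_+-d\nu_-)/(d\nu_++d\nu_-)\in[-1,1]$. Quantizing the label replaces $\theta$ by its conditional mean. The squared Hellinger distance is $\mathbb E\varphi(\theta)$. The mutual information is $\mathbb E\iota(\theta)$, where
$$\iota(\theta)=\sup_b\tilde g(\theta,b),\qquad \tilde g(\theta,b)=\theta b-\log\cosh b .$$

We first check that $(\iota,\tilde g)$ has the properties of $(\varphi,g)$ used in Appendix B. For $b\ge0$ and $0<y<\infty$, Taylor's formula gives
$$\iota(\theta)-\tilde g(\theta,b)=(b-y)^2\int_0^1t\operatorname{sech}^2\big(ty+(1-t)b\big)\,dt .$$
The integral is largest at $b=0$, where the left-hand side equals $\iota(\theta)$. This proves (1) for $(\iota,\tilde g)$, as well as $\iota(\theta)\le y^2/2$. Property (2) follows from the standard bound $2\sqrt{p(1-p)}$ on binary entropy in bits. Finally, $\iota(\theta)=(1+O(\theta^2))\theta^2/2$.

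*Lower bound on the infimum.* Take two copies of the interval $[\log(\delta y_-),\log(2y_+))$, one for each sign of the weight, and place them end to end. Put $M-1$ points on the union, with spacing $w=2R/(M-1)$ and a uniform shift, and add the level zero.

For each sign, the magnitudes of the levels have logarithmic spacing $w$ and mean density $db/(wb)$. Both gains are unchanged when $\theta$ and $b$ change sign together. The proof of Lemma 3 therefore shows that some shift retains a fraction at least $(1-4\delta)\Psi(w/2)$. Take $\delta=1/\ell$.

*Upper bound on the infimum.* Give the variable (6) an independent uniform sign, and call its law $\tilde Q$. It arises from the experiment $d\nu_\pm=(1\pm\theta)\,d\tilde Q$. As in Lemma 4, it suffices to bound $\mathbb E\bar\theta^2$ for partitions into at most $M$ intervals.

The interval containing zero contributes at most $8a\delta$. Each other interval has one sign and contributes at most $2a\tanh\big(\frac14\log(v/u)\big)$. At most two have $u=0$, and the logarithmic lengths of the rest sum to at most $2S$. Hence
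$$\mathbb E\bar\theta^2\le2a(M-1)\tanh\frac{S+2\log(1/\delta)}{2(M-1)}+16a\delta .$$
Take $\delta=\tau=1/\ell$, and choose $a$ so that $D(\nu_+,\nu_-)=h$. Then $S=\ell+O(\log\ell)$. Dividing by $\mathbb E\theta^2=a(1+S)$ and using the quadratic expansion of $\varphi$ or $\iota$ gives the result. ∎
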